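# Hellinger Entropy Bounds the Minimax Excess Log Loss without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic bounds on minimax excess risk depend on the largest value of $I(W;Y|X,Z^n)$, the information that a test label carries about the unknown distribution after $n$ training samples. When label probabilities can approach zero, the general estimates of this quantity lose logarithmic factors. We prove that, for every class of conditional distributions on a fixed finite label set, it is at most a constant times the critical radius of the uniform local Hellinger entropy. The same bound holds for the minimax excess risk under log loss. No convexity, smoothness, bracketing or bound on likelihood ratios is assumed. It follows that every class with entropy of order $\varepsilon^{-p}$ has minimax rate exactly $n^{-2/(2+p)}$. For classes with one uninformative input, the bound is always tight up to a factor $\log\log n$, this factor is unavoidable, and the rate $1/n$ holds if and only if the Le Cam dimension is finite. In particular, a conjecture of Hafez-Kolahi, Moniri and Kasaei on VC classes is false: their rate $1/n$ holds exactly when the star number is finite.

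**Index Terms:** excess risk, conditional mutual information, log loss, Hellinger entropy, Le Cam dimension.

## I. Introduction

The excess risk of a learning algorithm measures the price of not knowing the data distribution. In Bayesian learning, Xu and Raginsky [2] bounded this price in terms of $I(W;Y|X,Z^n)$, where $W$ describes the distribution, $Z^n$ is the training set and $(X,Y)$ is the test pair. Hafez-Kolahi, Moniri and Kasaei [1] carried these bounds to the frequentist setting by a minimax theorem, which leads to the supremum of the same information over priors. Under log loss this supremum is the Bayesian dual of the minimax problem itself [3], [4].

The difficulty is to evaluate the supremum. In [1] it is bounded by a channel capacity divided by $n$, which typically loses a factor $\log n$. The sharper asymptotic estimate $O(1/n)$ could not be used there, because it is not uniform over priors. The authors conjectured that the logarithm can be removed for VC classes, and asked for lower bounds.

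The classical candidate for an answer comes from Le Cam [5] and Birgé [6]: balance the local Hellinger entropy at scale $\varepsilon$ against $n\varepsilon^2$. This controls Hellinger risk. Information, however, is measured by Kullback–Leibler (KL) divergence, which can be much larger. The results of Haussler and Opper [7] and Yang and Barron [8] therefore either assume some comparability of the two divergences or lose logarithms.

For general conditional models with an unknown input distribution, the best bounds we know are those of Bilodeau, Foster and Roy [9]. For entropy of order $\varepsilon^{-p}$, they place the minimax KL risk between
$$n^{-\frac{2}{2+p}}(\log n)^{-\frac{2}{2+p}}\qquad\text{and}\qquad n^{-\frac{2}{2+p}}(\log n)^{\frac{p}{2+p}} .$$
For parametric entropy their upper bound is of order $(\log n)^2/n$.

We show that, with finitely many labels, unbounded likelihood ratios cost only a constant factor (Theorem 1). The corresponding statement for a fixed input distribution is false. It becomes true when the entropy is maximized over input distributions. The reason is that information carried by rare labels under one distribution reappears as Hellinger entropy under another. The proof constructs that second distribution at random, in a way that reveals little about the unknown parameter.

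We then determine how tight the bound is (Theorems 3–5). Both logarithms in the display above disappear, and the worst possible gap for a class with an uninformative input is of order $\log\log n$. Finally, we apply the results to VC classes and to logistic regression. All proofs are collected in the appendix.

## II. Notations and preliminaries

The input space is $\mathcal X$, and the label set $\mathcal Y$ has $K\ge2$ elements. A class $\mathcal F$ is a set of measurable maps $f$ from $\mathcal X$ to distributions on $\mathcal Y$. Logarithms are natural, and $c,C$ denote positive universal constants. To make the algorithm of Theorem 1 measurable, and for no other purpose, we assume that $\mathcal F$ has a countable subset that is dense for pointwise convergence.

The unknown parameter is a pair $w=(\mu,f)$, where $\mu$ is an arbitrary input distribution and $f\in\mathcal F$. The training pairs $Z^n$ and the test pair are i.i.d., with $X\sim\mu$ and $Y\sim f(X)$. An algorithm $A$ outputs a distribution on labels. The minimax excess risk under log loss and its Bayesian counterpart are
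$$R_n=\inf_A\sup_{\mu,f}\ \mathbb E\,\mathrm{KL}\big(f(X)\,\|\,A(Z^n,X)\big),\qquad \mathcal I_n=\sup_{P_W}I(W;Y|X,Z^n).$$
Since $I(W;Y|X,Z^n)$ is the Bayes risk of $P_W$, we have $\mathcal I_n\le R_n$. We bound $R_n$ from above and $\mathcal I_n$ from below, so no compactness assumption is needed.

Write
$$h^2(p,q)=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2,\qquad h_\mu^2(f,g)=\mathbb E_{X\sim\mu}h^2(f(X),g(X)).$$
All radii $r,s$ below are squared radii. In the next two definitions, $\mu$ ranges over finitely supported distributions and $S$ over finite nonempty subsets of $\mathcal F$.

* The *uniform packing number* $M(r)$ is the supremum of $|S|$ such that, for some $\mu$, all distinct $f,g\in S$ satisfy $h^2_\mu(f,g)>r$.
* The *uniform Le Cam dimension* $D(r)$ is the supremum of $\log|S|$ such that, for some $\mu$ and some $s\ge r$, all distinct $f,g\in S$ satisfy $s<h^2_\mu(f,g)\le16s$.

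Both are nonincreasing. Define
$$r_n=\inf\{r>0: D(r)\le nr\},\qquad D_0=\sup_{r>0}D(r).$$
We call $r_n$ the *critical radius*. For binary classifiers, local entropy maximized over designs was used by Zhivotovskiy and Hanneke [10].

An input $x_0$ is *neutral* if $f(x_0)$ is the same for all $f\in\mathcal F$. An example is $x_0=0$ in logistic regression without intercept. Adding a neutral input to $\mathcal X$ changes neither $M$ nor $D$.

## III. Upper bounds on minimax excess risk

### A. The obstacle of rare labels

Consider the indicator functions of single points in $\{1,\dots,n\}$, with $\mu$ uniform. Any two have $h_\mu^2=4/n$, so the critical radius computed for this $\mu$ alone is at most $4/n$. Yet the information is of order $(\log n)/n$. With constant probability the special point has not been seen, and a learner who meets it at test time pays about $\log n$. Thus the Hellinger critical radius under the true input distribution does not bound the information.

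Now put mass of order $(\log n)/n$ on each of about $n/\log n$ points. Under this distribution the missing logarithm appears as Hellinger entropy at the right scale. Our main result shows that something similar happens in every class.

### B. A bound without logarithmic factors

For $r>0$, let
$$\Delta(r)=\min\{\log M(r),\ D(r)\log\log(8K)\}.$$

**Theorem 1.** *For every class $\mathcal F$, every $n\ge1$ and every $r>0$,*
$$\mathcal I_n\le R_n\le C\Big(r\log K+\frac{\Delta(r)}{n}\Big).$$
*In particular, $R_n\le C\,r_n\log K$.*

By Pinsker's inequality, acting optimally for the predicted distribution then gives minimax excess risk at most $B\sqrt{2R_n}$ for any loss in $[0,B]$. For squared loss with $\|y\|^2\le B$, it gives at most $2BR_n$.

The theorem rests on the following inequality.

**Lemma 2.** *Fix $x_1,\dots,x_m\in\mathcal X$. Let $f$ be a finitely supported random element of $\mathcal F$, and let $Y_i\sim f(x_i)$ be independent given $f$. For every $r>0$,*
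$$I(f;Y^m)\le\frac14\sum_{i=1}^mI(f;Y_i)+C\big(\Delta(r)+mr\log K\big).$$

With coefficient $1$ in place of $1/4$, the inequality is trivial. The smaller coefficient allows us to apply it to successive posteriors. Each doubling of the sample size then divides the remaining information by four, until the entropy term takes over.

To prove the lemma, we put a large weight on each input where a rare label has occurred. A Hellinger approximation of $f$ under these weights must locate most of those inputs. The weights would themselves reveal too much about $f$, so we hide them among independent random weights. A rare label of surprise $\ell$ is then described with a small fraction of $\ell$ nats.

Bounding information through a cover is the method of [8]. Hiding a sample among independent decoys is familiar from supersample arguments [11] and from planting proofs of the spread lemma [12]. Here the decoys are used to construct an input distribution. The passage from fixed inputs to i.i.d. inputs is the leave-one-out argument of [13].

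## IV. When is the upper bound tight?

**Theorem 3.** *If $\mathcal F$ has a neutral input, then for every $n\ge1$,*
$$\mathcal I_n\ge\frac{c\,r_n}{\log\big(2+\min\{nr_n,\ \log(Kn)\}\big)} .$$

For binary labels and a neutral input, Theorems 1 and 3 give
$$\frac{c\,r_n}{\log\log(16n)}\le\mathcal I_n\le R_n\le C\,r_n. \tag{1}$$
In the two standard regimes, no factor growing with $n$ remains.

**Theorem 4.**

*(a) For every class $\mathcal F$ and every $p>0$, the following are equivalent:*
$$\log M(r)=O(r^{-p/2}),\qquad R_n=O(n^{-\frac2{2+p}}),\qquad \mathcal I_n=O(n^{-\frac2{2+p}}).$$
*If $\log M(r)\asymp r^{-p/2}$ as $r\to0$, then $\mathcal I_n\asymp R_n\asymp n^{-2/(2+p)}$.*

*(b) For every class and every $n\ge 1$, $R_n\le CD_0\log\log(8K)/n$. If $\mathcal F$ has a neutral input, then*
$$\liminf_{n\to\infty}n\mathcal I_n\ge \frac{cD_0}{\log(2+D_0)},$$
*where the right side is read as $\infty$ if $D_0=\infty$. For such a class, each of $\mathcal I_n$ and $R_n$ is therefore $O(1/n)$ if and only if $D_0<\infty$.*

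The lower bound in (a) uses Theorem 1, which prevents the information from being concentrated in the first few samples. For finite label sets, part (b) supplies the estimate that was missing in [1]: a rate $1/n$ that is uniform over priors.

Neither of the two remaining factors can be improved.

**Theorem 5.**

*(a) For all $K\ge3$ and $n\ge2$, there is a class with $r_n\le2/n$ and $\mathcal I_n\ge\log(K-1)/(4n)$.*

*(b) For every sufficiently large $n$, there is a finite class of deterministic binary functions with a neutral input such that $r_n>0$ and $R_n\le Cr_n/\log\log n$.*

The class in (b) stores about $\log\log n$ secrets by Shamir's scheme [14], with geometrically increasing thresholds. Hellinger entropy counts all the secrets. At any given sample size, the learner pays essentially for only one.

## V. Two classes of learning problems

### A. Information-theoretic view on VC classes

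The information carried by the next label of a VC class was already studied by Haussler, Kearns and Schapire [15]. For a realizable class of VC dimension $d$, the bound obtained in [1] is $O(d\log n/n)$. It is conjectured there that the information in the test label is $O(d/n)$.

The answer depends on the *star number* $\mathfrak s$ of Hanneke and Yang [16]. This is the supremum of all $k$ for which there are inputs $x_1,\dots,x_k$ and functions $f_0,\dots,f_k$ in the class such that, among these inputs, $f_i$ differs from $f_0$ exactly at $x_i$.

**Theorem 6.** *Let $\mathcal F$ be a class of deterministic binary functions with VC dimension $1\le d<\infty$. Then $R_n\le Cd\log(2\mathfrak s)/n$. If $k=\min\{\mathfrak s,n\}\ge5$, then*
$$\mathcal I_n\ge\frac1{4n}\log\frac{k-1}{4}.$$
*Hence $\mathcal I_n=O(1/n)$ if and only if $\mathfrak s<\infty$.*

The lower bound is elementary. It refutes the conjecture for singletons on $\mathbb N$, for intervals and for half-planes. For singletons, predicting $0$ at every input not yet seen with label $1$ has squared Hellinger risk at most $2/(n+1)$. This class therefore also gives the logarithmic separation between Hellinger and KL risk asked for in [9, Remark 1].

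### B. Logistic regression

**Theorem 7.** *Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$ convex. Suppose that $\theta\mapsto-\log f_\theta(x)(y)$ is convex and at most $B$ for all $x,y$. Then*
$$R_n\le \frac{C\,d\,\log(2+B)\,\log\log(8K)}{n}.$$

For well-specified binary logistic regression with logits bounded by $B$, the rate is $O(d\log(2+B)/n)$. Under the usual norm constraints, earlier bounds include $O(d\log(Bn)/n)$ [17] and $O((d+B^2)/n)$ [18]. Those two bounds also hold under misspecification, which we do not treat.

## VI. A discussion of the assumptions

**(1) Finite label sets.** By Theorem 5(a), the bound $R_n\le Cr_n$ cannot hold with a constant independent of $K$. In particular, it does not extend to the continuous labels that [9] allows.

**(2) Uniform entropy.** The supremum over input distributions is necessary, as Section III-A shows. Our entropies allow arbitrary weights on the inputs, whereas [9] uses equal weights on $n$ inputs. The proof of Theorem 1 only uses distributions on at most $n+1$ inputs.

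**(3) The neutral input.** It is used only in Theorem 3 and in the lower bound of Theorem 4(b). Some such condition is needed. The class of the two constant binary functions has $r_n>0$ but is learned exactly from one sample.

## VII. Conclusion and future work

For well-specified models with finitely many labels, the critical radius of the uniform Hellinger entropy bounds both the worst-case information and the minimax excess log loss, up to a constant. The entropy determines the polynomial rates exactly and, given a neutral input, characterizes the rate $1/n$. The gap in (1) is the best possible.

Our algorithm comes from a minimax theorem and is not claimed to be efficient. Efficient versions, high-probability bounds and misspecified models are not addressed here.

## Appendix

### A. Two tools

For $u,v\ge0$ let $\phi(u,v)=u\log(u/v)-u+v\ge0$, with $\phi(0,v)=v$. This function is convex and homogeneous, hence subadditive.

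For nonnegative vectors $P,Q$ with positive sums $|P|,|Q|$,
$$|P|\,\mathrm{KL}\Big(\frac P{|P|}\Big\|\frac Q{|Q|}\Big)=\sum_y\phi(P_y,Q_y)-\phi(|P|,|Q|)\le\sum_y\phi(P_y,Q_y).\tag{2}$$

We use the standard comparison
$$(\sqrt u-\sqrt v)^2\le\phi(u,v)\le\big(2+\log_+(u/v)\big)(\sqrt u-\sqrt v)^2.\tag{3}$$
To check it, put $z=\sqrt{u/v}$. The lower bound follows from $\log z\ge1-1/z$. The upper bound follows from $2\log z\le z-1/z$ for $z\ge1$, and from $\log z\le2(z-1)/(z+1)$ for $z\le1$.

Fenchel's inequality and $\log(1+x)\le x$ give
$$tu\le\phi(u,v)+ve^t,\qquad \phi(u+q,q)\le u\log(1+u/q).\tag{4}$$

**Lemma 8.** *Let $f$ be a finitely supported random element of $\mathcal F$, let $\mu$ be finitely supported, and let $s\ge r$. Suppose that $\mathbb E\,h_\mu^2(f,\bar f)\le\lambda s$ for some fixed conditional distribution $\bar f$. Then there is a function $g$ of $f$, with values in the support of $f$, such that $h_\mu^2(f,g)\le4s$ and*
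$$H(g)\le\min\big\{\log M(r),\ D(r)\big(1+\log_2(1+4\lambda)\big)\big\}.$$

*Proof.* A maximal subset of the support with pairwise $h_\mu^2>s$ gives the first bound. For the second, write $D=D(r)$. If $D=0$, all squared distances in $\mathcal F$ are at most $r$, and $g$ can be constant. Otherwise $D\ge\log2$.

For $\rho^2\ge r$, a subset of $\mathcal F$ with $h_\mu$-diameter at most $4\rho$ splits into at most $e^D$ cells of diameter at most $2\rho$. This follows by taking a maximal subset with pairwise distances greater than $\rho$.

Let $j\ge0$ be the least integer with $h_\mu(f,\bar f)\le2^j\sqrt s$. After $j$ splittings, the values of $f$ with a given $j$ lie in at most $e^{jD}$ cells of diameter at most $2\sqrt s$. Let $g$ be a fixed representative of the cell of $f$. Coding $j$ with probabilities $2^{-j-1}$ gives
$$H(g)\le(1+\mathbb Ej)\log2+D\,\mathbb Ej\le D(1+2\,\mathbb Ej).$$
Since $4^j\le1+4h_\mu^2(f,\bar f)/s$, Jensen's inequality finishes the proof. ∎

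### B. Proof of Lemma 2

Put $\epsilon=1/400$. Let $L$ be the least integer such that
$$L\ge3/\epsilon,\qquad K\sum_{\ell\ge L}\ell e^{-\epsilon\ell}\le\epsilon.\tag{5}$$
Then $L\le C\log K$. Define
$$\bar f=\mathbb Ef,\quad p_i=f(x_i),\quad\bar p_i=\bar f(x_i),\quad\eta_i=h^2(p_i,\bar p_i),\quad J_i=\mathrm{KL}(p_i\|\bar p_i).$$
By (3), $\eta_i\le J_i$. Let $J=\sum_i\mathbb EJ_i=\sum_iI(f;Y_i)$.

When working at a single index $i$, we omit it from $p$, $\bar p$, $\eta$ and the quantities defined from them. Labels with $\bar p(y)=0$ are discarded.

**Step 1: rare labels.** A *mark* is a pair $a=(y,\ell)$ with $\ell\ge L$ an integer. It has three deterministic parameters:
$$t_a=e^\ell\bar p(y),\qquad q_a=e^{-\epsilon\ell}\min\{t_a,1\},\qquad w_a=\ell/t_a .$$
The mark is *active* if $t_a\le\eta<e\,t_a$. The label $y$ is *rare* if $\eta\ge e^L\bar p(y)$. These two notions depend on $f$. A rare label has exactly one active mark, and other labels have none.

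Since $p(y)\le2\bar p(y)+2\eta$,
$$p(y)\le3e^L\bar p(y)\ \text{ if $y$ is not rare},\qquad p(y)\le9t_a\ \text{ if $a=(y,\ell)$ is active}.\tag{6}$$
For an active mark, (4) with $t=\ell/2$ gives $\ell p(y)/2\le\phi(p(y),\bar p(y))+\eta e^{-\ell/2}$. Summing and using (5),
$$U:=\sum_{(y,\ell)\text{ active}}\ell\,p(y)\le3J_i,\qquad\sigma:=\sum_{y\text{ rare}}p(y)\le \frac UL\le\epsilon J_i.\tag{7}$$

**Step 2: hiding the rare labels.** Let $\beta=1-\sum_aq_a$ and $\tau=\sum_{\ell\ge L}e^{-\ell}$. By (5), $1-\beta\le\epsilon$ and $\tau\le\epsilon$. Given $f$ and $Y^m$, generate $\zeta_i$ independently for each $i$ as follows.

* With probability $q_a$, set $\zeta_i=a$, regardless of $f$ and $Y_i$.
* With the remaining probability $\beta$, inspect $Y_i$. If it is rare, let $\zeta_i$ be its active mark. If it is not rare, set $\zeta_i=(Y_i,\ell)$ with probability $e^{-\ell}$ for each $\ell\ge L$, and set $\zeta_i=\varnothing$ with probability $1-\tau$.

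Let $B_i=1$ if the second rule produced a mark, and $B_i=0$ otherwise. Put $u_a=\Pr(\zeta_i=a,B_i=1\mid f)$. Thus $u_a=\beta e^{-\ell}p(y)$ if $y$ is not rare, $u_a=\beta p(y)$ if $a$ is active, and $u_a=0$ otherwise. By (6),
$$\Pr(\zeta_i=a\mid f)=q_a+u_a\le4e^{-\epsilon\ell}t_a+p(y)\mathbf 1\{a\text{ active}\}.\tag{8}$$

Set $v_a=\beta e^{-\ell}\bar p(y)$. Let $c_a=\phi(u_a,v_a)$ if $y$ is not rare, and $c_a=v_a$ if $y$ is rare. Then $\phi(u_a,v_a)=c_a$ for every inactive mark, and
$$\sum_ac_a\le\tau J_i+\tau Ke^{-L}\eta\le2\epsilon J_i.\tag{9}$$

Compare the law of $\zeta_i$ given $f$ with the fixed law that gives mass $q_a+v_a$ to $a$ and mass $\beta(1-\tau)$ to $\varnothing$. Write the divergence as a sum of $\phi$-terms.

* The symbol $\varnothing$ contributes $\beta(1-\tau)\phi(1-\sigma,1)\le\sigma$.
* An inactive mark contributes at most $c_a$, by subadditivity.
* For an active mark, $u_a/q_a\le9e^{\epsilon\ell}$ by (6). By subadditivity and (4), it contributes at most $c_a+u_a\log(1+u_a/q_a)\le c_a+2\epsilon\ell p(y)$.

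By (7) and (9), the total is at most $9\epsilon J_i$. The coordinates of $\zeta=(\zeta_1,\dots,\zeta_m)$ are independent given $f$, so
$$I(f;\zeta)\le9\epsilon J.\tag{10}$$

**Step 3: a new input distribution.** Let $\omega_i=w_{\zeta_i}$, with $w_\varnothing=0$, and define
$$T=\sum_i(1+\omega_i),\qquad\mu_\zeta=\frac1T\sum_i(1+\omega_i)\delta_{x_i}.$$
Since $\mathbb Eu_a\le\bar p(y)$, (5) gives $\mathbb E\omega_i\le2\epsilon$. Hence $\mathbb ET\le2m$. By (7) and (8),
$$\eta_i\,\mathbb E[\omega_i\mid f]\le4\epsilon\eta_i+eU\le9J_i .$$
As $T\ge m$, it follows that $\mathbb E\,h^2_{\mu_\zeta}(f,\bar f)\le10J/m$.

Put $s=\max\{r,\epsilon J/(Lm)\}$. For each value of $\zeta$, apply Lemma 8 to $\mu_\zeta$ and the conditional law of $f$. This gives a function $g$ of $(f,\zeta)$. Apply it also to $m^{-1}\sum_i\delta_{x_i}$ and the law of $f$. This gives a function $g'$ of $f$ alone.

In both applications the average value of $\lambda$ is at most $10L/\epsilon$. By Jensen's inequality,
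$$H(g\mid\zeta)+H(g')\le C\Delta(r).\tag{11}$$
Writing $g_i=g(x_i)$ and $g_i'=g'(x_i)$, we also have
$$\mathbb E\sum_i\omega_ih^2(p_i,g_i)\le4s\,\mathbb ET\le8ms,\qquad\sum_ih^2(p_i,g'_i)\le4ms.\tag{12}$$

**Step 4: predicting the labels.** Given $(f,\zeta)$, the pairs $(B_i,Y_i)$ are independent, and the law $P_i$ of the $i$th pair depends only on $(f,\zeta_i)$. For any laws $Q_i$ determined by $(\zeta,g,g')$, the chain rule therefore gives
$$I(f;Y^m)\le I(f;\zeta)+H(g\mid\zeta)+H(g')+\sum_i\mathbb E\,\mathrm{KL}(P_i\|Q_i).\tag{13}$$

Define $Q_i$ as follows.

* If $\zeta_i=\varnothing$, it sets $B_i=0$.
* If $\zeta_i=a$, call the index *flagged* when $h^2(g_i,\bar p)\ge t_a/4$. It gives $B_i=1$ probability $1/2$ at a flagged index, and probability $v_a/(v_a+q_a)$ otherwise.
* When $B_i=1$, it reads $Y_i$ from the mark.
* When $B_i=0$, it draws $Y_i$ from $G=(1-\epsilon/L)g'_i+(\epsilon/L)\bar p$.

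We split $\mathrm{KL}(P_i\|Q_i)$ into the cost of $B_i$ and the cost of $Y_i$ given $B_i$.

*The cost of $B_i$.* This is zero if $\zeta_i=\varnothing$. Let $\zeta_i=a=(y,\ell)$, so that $P_i(B_i=1)=u_a/(u_a+q_a)$.

At a flagged index the cost is at most $\log2<1$. If also $t_a>16\eta$, the triangle inequality gives $h^2(p,g_i)\ge t_a/16$. Then $\omega_ih^2(p,g_i)\ge\ell/16\ge1$, which covers the cost. By (7) and (8), the event that $\zeta_i$ is a mark with $t_a\le16\eta$ has probability at most $64\epsilon\eta+\sigma\le65\epsilon J_i$ given $f$.

At an unflagged index, (2) bounds the cost by $\phi(u_a,v_a)/(u_a+q_a)$. For an active mark, $u_a/v_a\le9e^{2\ell}$ by (6). The cost is therefore at most
$$\frac{c_a}{u_a+q_a}+3\ell\,\mathbf 1\{a\text{ active}\}.$$
Given $f$, the expectation of the first term is at most $\sum_ac_a\le2\epsilon J_i$. If $a$ is active, then $\eta\ge t_a$, while $h^2(g_i,\bar p)<t_a/4$. Hence $h^2(p,g_i)\ge t_a/4$ and $3\ell\le12\,\omega_ih^2(p,g_i)$.

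The expected cost of $B_i$ is thus at most
$$67\epsilon\,\mathbb EJ_i+12\,\mathbb E\big[\omega_ih^2(p_i,g_i)\big].\tag{14}$$

*The cost of $Y_i$ given $B_i$.* This is zero when $B_i=1$. Condition on $f$, which determines $G$, and put
$$A=\sum_{y\text{ not rare}}\phi(p(y),G(y))+\sum_{y\text{ rare}}G(y).$$
If $y$ is not rare, then $p(y)/G(y)\le L^2e^L$ by (5) and (6), so the factor in (3) is at most $2L$. For rare labels use $G(y)\le2(\sqrt{G(y)}-\sqrt{p(y)})^2+2p(y)$. By convexity of $h^2$ and (7),
$$A\le2L\,h^2(p,G)+2\sigma\le2L\,h^2(p,g_i')+4\epsilon J_i.$$

There are two ways to have $B_i=0$.

* With probability $\beta(1-\tau)(1-\sigma)$ we have $\zeta_i=\varnothing$. Then $Y_i$ has law $p$ conditioned on not being rare. By (2), this case contributes at most $\beta A$.
* With probability $1-\beta$ the first rule was used, and $Y_i\sim p$. For an active mark, $p(y)/G(y)\le3L^2e^\ell\le e^{2\ell}$. Hence $\mathrm{KL}(p\|G)\le A+2U$, and this case contributes at most $(1-\beta)(A+2U)$.

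The sum is at most $A+2\epsilon U$. The expected cost of $Y_i$ is therefore at most
$$10\epsilon\,\mathbb EJ_i+2L\,\mathbb E\,h^2(p_i,g_i').\tag{15}$$

**Step 5: conclusion.** Substituting (10)–(12), (14) and (15) into (13),
$$I(f;Y^m)\le86\epsilon J+C\Delta(r)+(96+8L)ms\le98\epsilon J+C\Delta(r)+12Lmr .$$
Since $98\epsilon<1/4$ and $L\le C\log K$, the lemma follows. ∎

### C. Proof of Theorem 1

Assume that $\Delta(r)<\infty$, and put $\psi(t)=\Delta(r)/(t+1)+r\log K$. Fix inputs $x_1,\dots,x_{n+1}$ and a finitely supported prior on $\mathcal F$.

For $0\le t\le n$, let $a_t$ be the average of $I(f;Y_j|Y_S)$ over index sets $S$ of size $t$ and indices $j\notin S$. Since $I(f;Y_j|Y_S)=H(Y_j|Y_S)-H(Y_j|f)$, the sequence $a_t$ is nonincreasing.

Let $2t\le n$. Apply Lemma 2, with constant $C_0$, to the posterior given $Y_S$ and to $t+1$ further indices. Averaging over all choices and using the chain rule,
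$$(t+1)a_{2t}\le\sum_{u=t}^{2t}a_u\le(t+1)\Big(\frac{a_t}4+C_0\psi(t)\Big).$$
The case $t=0$ gives $a_0\le4C_0\psi(0)$. For $t\ge1$ put $u=\lfloor t/2\rfloor$, so that $\psi(u)\le2\psi(t)$. Induction gives
$$a_t\le a_{2u}\le\frac{a_u}4+C_0\psi(u)\le2C_0\psi(u)\le4C_0\psi(t).$$
In particular,
$$\frac1{n+1}\sum_{i}I(f;Y_i|Y_{-i})\le4C_0\psi(n).\tag{16}$$

Fix $\alpha\in(0,1)$. A *strategy* is a table of distributions $q_i(\cdot|y_{-i})$ with all probabilities at least $\alpha/K$. Its loss at $f$ is
$$\frac1{n+1}\sum_i\mathbb E_f\,\mathrm{KL}\big(f(x_i)\,\|\,q_i(\cdot|Y_{-i})\big).$$
For any prior, mix the Bayes predictor with the uniform distribution, giving the latter weight $\alpha$. By (16), the resulting strategy has average loss at most $4C_0\psi(n)-\log(1-\alpha)$.

We use the following minimax theorem [19, Theorem 7.1]. For a bounded payoff on a product of convex sets, the infimum and supremum commute if the minimizer's set is compact, the payoff is convex and continuous in the minimizer's variable, and it is concave in the other variable. This applies to strategies and finitely supported priors. Hence one strategy has loss at most $4C_0\psi(n)-\log(1-\alpha)$ at every $f$.

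To choose a strategy measurably in the inputs, take the first member of a fixed countable dense set of strategies that meets this bound up to an additional $\alpha$. Such a member exists because the worst-case loss is continuous in the strategy. The choice is measurable because the supremum over $f$ may be taken over a countable subclass.

Given $Z^n$ and a test input, insert the test input at each of the $n+1$ positions, use the strategy of the resulting sequence to predict the missing label, and average these predictions. Each resulting sequence is i.i.d. By convexity, the excess risk is at most $4C_0\psi(n)-\log(1-\alpha)+\alpha$ for every $(\mu,f)$. Letting $\alpha\to0$ proves the first claim.

For the second claim, let $r\downarrow r_n$ and use $D(r)\le nr$ for $r>r_n$. ∎

### D. Proof of Theorem 3

**Lemma 9.** *Let $S\subset\mathcal F$ be finite, with $|S|\ge2$ and pairwise $h_\mu^2>r$. Let $f$ be uniform on $S$, draw the inputs from $\mu$, and put $b_t=I(f;Y|X,Z^t)$. For every $m$,*
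$$b_m\ge r/100\qquad\text{or}\qquad\sum_{t<m}b_t\ge\tfrac12\log|S|.$$

*Proof.* By (3), the posterior mean $\hat f$ after $m$ samples satisfies $\mathbb E\,h_\mu^2(f,\hat f)\le b_m$. If $b_m<r/100$, then by Markov's inequality the element of $S$ nearest to $\hat f$ differs from $f$ with probability at most $0.04$. Fano's inequality gives
$$\sum_{t<m}b_t=I(f;Z^m)\ge0.96\log|S|-0.17\ge\tfrac12\log|S|.\qquad∎$$

The sequence $b_t$ is nonincreasing, with $b_t\le\mathcal I_t$ and $b_0\le\log K$.

To prove the theorem, let $0<r<r_n$, so that $D(r)>nr$. Mixing the input distribution with the neutral input scales all squared distances by the same factor. We therefore obtain $\mu$ and $S$ with $\log|S|>nr$ and $r<h_\mu^2\le16r$ on distinct pairs. If $b_n\ge r/100$, the required bound holds for this $r$. Otherwise Lemma 9 gives
$$\sum_{t<n}b_t\ge\tfrac12\log|S|.\tag{17}$$

For $t<n$, consider the input distribution $\gamma\mu+(1-\gamma)\delta_{x_0}$ with $\gamma=(t+1)/(2n)$. The information after $n$ samples is $\gamma\,\mathbb Eb_N$, where $N\sim\mathrm{Bin}(n,\gamma)$. Markov's inequality gives $\Pr(N\le t)\ge1/2$, so
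$$b_t\le\frac{4n\mathcal I_n}{t+1}.\tag{18}$$

Let $\Gamma=\min\{76(2+\log(Kn)),\ 1+40000\,nr\}$ and $t_0=\lfloor n/\Gamma\rfloor$. We claim that
$$\sum_{t<t_0}b_t\le\tfrac14\log|S|.\tag{19}$$
Fix $f_1\in S$.

Suppose that $\Gamma$ equals the first expression. Compare each $f$ with $(1-1/n)f_1+1/(nK)$. By (3),
$$nb_0\le(2+\log(Kn))(16nr+2)\le19(2+\log(Kn))\log|S|.$$
Since $b_t\le b_0$, this proves (19).

Suppose that $\Gamma$ equals the second expression. The laws of $Z^{t_0}$ under $f$ and under $f_1$ have total variation distance at most $\sqrt{16rt_0}\le0.02$. Couple $Z^{t_0}$ with a sample $Z'$ drawn under $f_1$ and independent of $f$, so that they differ with probability at most $0.02$. Let $E$ indicate whether they differ. Then
$$I(f;Z^{t_0})\le I(f;E,Z^{t_0}|Z')\le H(E)+0.02\log|S|.$$
As $H(E)\le0.1$ and $|S|\ge2$, this proves (19).

By (17)–(19),
$$\frac{nr}4\le\sum_{t_0\le t<n}b_t\le4n\mathcal I_n(1+\log\Gamma).$$
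Finally, $1+\log\Gamma\le C\log(2+\min\{nr_n,\log(Kn)\})$. Let $r\uparrow r_n$. ∎

### E. Proof of Theorem 4

(a) Put $\gamma=2/(2+p)$. If $\log M(r)=O(r^{-p/2})$, Theorem 1 with $r=n^{-\gamma}$ gives $R_n=O(n^{-\gamma})$. This in turn implies $\mathcal I_n=O(n^{-\gamma})$.

Now suppose that $\mathcal I_t\le At^{-\gamma}$ for all $t\ge1$. Then there is a constant $A'$ such that, for all $\mu$, $S$ and $m$ in Lemma 9,
$$\sum_{t<m}b_t\le A'm^{1-\gamma}.\tag{20}$$
Given a small $r$, take the least $m$ with $Am^{-\gamma}<r/100$. Lemma 9 gives $\log M(r)\le2A'm^{1-\gamma}=O(r^{-p/2})$. This proves the equivalence.

Suppose in addition that $\log M(r)\ge ar^{-p/2}$ for small $r$. Fix an integer $T\ge2$ with $a^\gamma T^{1-\gamma}\ge4A'$. For large $n$, put $m=Tn$ and $r=(a/m)^\gamma$. There is a packing with
$$\log|S|\ge ar^{-p/2}=mr,$$
and (20) gives $\sum_{t<n}b_t\le mr/4$.

By Lemma 9, either $b_n\ge b_m\ge r/100$, or $mb_n\ge\sum_{n\le t<m}b_t\ge mr/4$. In both cases $\mathcal I_n\ge r/100$, which is of order $n^{-\gamma}$.

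(b) For the upper bound, let $r\to0$ in Theorem 1. For every $r>0$ we have $r_n\ge\min\{r,D(r)/n\}$, so $\liminf nr_n\ge D_0$. The lower bound follows from Theorem 3, because $x/\log(2+x)$ increases to infinity. ∎

### F. Proof of Theorem 5

(a) Take a single input, labels $0,\dots,K-1$, and the distributions $(1-1/n)\delta_0+\delta_y/n$ for $y\ne0$. All squared distances equal $2/n$, so $r_n\le2/n$.

Under the uniform prior, all training labels are $0$ with probability $(1-1/n)^n\ge1/4$. On this event the posterior is uniform, and the test label carries information $\log(K-1)/n$.

(b) For an integer $N\ge1$, put $k=2^N$ and $\Lambda=kN$. Choose the largest $N$ with $N\Lambda2^{2\Lambda}\le n$. Then $\log\log n\le CN$.

*The class.* For $0\le j<N$, let $\mathbb F_j$ be the field with $2^{\Lambda/2^j}$ elements. It has at least $k$ elements, so we can fix distinct points $\alpha_{j,1},\dots,\alpha_{j,k}\in\mathbb F_j$. Let $V=\prod_j\mathbb F_j$, so that $|V|\le2^{2\Lambda}$.

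A parameter is a tuple of polynomials $(P_j)_{j<N}$, where $P_j$ has degree less than $2^j$ over $\mathbb F_j$. It assigns to each block $b\in\{1,\dots,k\}$ the value $v_b=(P_j(\alpha_{j,b}))_j\in V$. The inputs are the pairs $(b,v)$ with $v\in V$, together with one further input $x_0$. The label is $1$ exactly at the inputs $(b,v_b)$.

*The critical radius.* There are $2^{N\Lambda}$ parameters. Two distinct parameters have the same $v_b$ in fewer than $k/2$ blocks. Under the uniform distribution on the pairs $(b,v)$, their squared distance therefore lies in $(2/|V|,4/|V|]$. Thus $D(2/|V|)\ge N\Lambda\log2$. Since $n\ge N\Lambda|V|$,
$$r_n\ge\frac{N\Lambda\log2}{n}.\tag{21}$$

*The algorithm.* At $x_0$, or at an input already seen, output the known label. At any other input $(b,v)$, let $V_b$ be the set of values of $v_b$ compatible with the positively labelled training inputs. Give label $1$ probability $1/(2|V_b|)$ if $v\in V_b$, and probability $0$ otherwise.

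Consider any $n+1$ realizable examples, with $m\le k$ distinct positive inputs among them. We sum the leave-one-out losses. Repeated inputs and $x_0$ cost nothing.

If a positive input occurring once is left out, the other $m-1$ positive inputs determine every $P_j$ with $2^j<m$. Hence
$$|V_b|\le\prod_{j:\,2^j\ge m}|\mathbb F_j|\le2^{2\Lambda/m}.$$
The positive inputs therefore cost at most $(m+2\Lambda)\log2$ in total.

Leaving out a negative input does not change the sets $V_b$. In block $b$, at most $|V_b|$ negative inputs have nonzero loss, and each costs at most $1/|V_b|$. The negative inputs therefore cost at most $k$ in total.

By exchangeability, $R_n\le(2k+2\Lambda)/(n+1)\le4\Lambda/n$. With (21), this gives $R_n\le Cr_n/N$, which proves the claim. ∎

### G. Proof of Theorem 6

We use two known facts, valid for every distribution $\mu$.

* If all functions in a subset of $\mathcal F$ disagree with a fixed $f\in\mathcal F$ with probability at most $t$, then the region where they do not all agree has probability at most $\mathfrak st$ [16].
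* A subset of $\mathcal F$ whose pairwise disagreement probabilities exceed $\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ elements [20].

Here $h_\mu^2(f,g)=2\mu(f\ne g)$. For a set $S$ in the definition of $D$, the region of disagreement has probability at most $8\mathfrak ss$. Conditioned on that region, the pairwise disagreement probabilities exceed $1/(16\mathfrak s)$. Hence $D_0\le Cd\log(2\mathfrak s)$, and Theorem 4(b) gives the upper bound.

For the lower bound, take inputs $x_1,\dots,x_k$ and functions $f_0,\dots,f_k$ as in the definition of $\mathfrak s$. Put mass $1/n$ on each of $x_1,\dots,x_{k-1}$ and the rest on $x_k$. Use the uniform prior on $f_1,\dots,f_{k-1}$.

Let $u$ be the number of inputs among $x_1,\dots,x_{k-1}$ missing from the training set. Given the training inputs, the special input of the target is missing with probability $u/(k-1)$. The posterior is then uniform on $u$ functions. Each of their $u$ special inputs has label entropy at least $(\log u)/u$. By Jensen's inequality and $\mathbb Eu\ge(k-1)/4\ge1$,
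$$\mathcal I_n\ge\frac{\mathbb E[u\log u]}{(k-1)n}\ge\frac1{4n}\log\frac{k-1}4.\qquad∎$$

### H. Proof of Theorem 7

Let $\theta_1,\dots,\theta_N$, with $N\ge2$, have pairwise squared distances in $(s,16s]$ under $\mu$. Let $P$ be their convex hull, and put
$$k_j(\theta)=\mathbb E_\mu\,\mathrm{KL}\big(f_{\theta_j}(X)\,\|\,f_\theta(X)\big).$$
The function $k_j$ is convex and vanishes at $\theta_j$. By (3), it is at most $16(2+B)s$ at each $\theta_l$, and hence on $P$.

Put $\delta=1/(64(2+B))$. On the set $P_j=\theta_j+\delta(P-\theta_j)\subset P$, we have
$$h_\mu^2(f_{\theta_j},f_\theta)\le k_j(\theta)\le s/4.$$
By the triangle inequality, the sets $P_j$ are disjoint. Comparing volumes in the affine hull of $P$ gives $N\le\delta^{-d}$. Thus $D_0\le d\log(64(2+B))$, and Theorem 4(b) applies. ∎

## References

[1] H. Hafez-Kolahi, B. Moniri, and S. Kasaei, "Information-theoretic analysis of minimax excess risk," *IEEE Trans. Inf. Theory*, 2023. arXiv:2202.07537.

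[2] A. Xu and M. Raginsky, "Minimum excess risk in Bayesian learning," *IEEE Trans. Inf. Theory*, 2022.

[3] Y. Fogel and M. Feder, "Universal batch learning with log-loss," in *Proc. IEEE ISIT*, 2018.

[4] M. Bondaschi and M. Gastpar, "The conditional regret-capacity theorem for batch universal prediction," arXiv:2508.10282, 2025.

[5] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, 1973.

[6] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, 1983.

[7] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, 1997.

[8] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

[9] B. Bilodeau, D. J. Foster, and D. M. Roy, "Minimax rates for conditional density estimation via empirical entropy," *Ann. Statist.*, 2023. arXiv:2109.10461.

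[10] N. Zhivotovskiy and S. Hanneke, "Localization of VC classes: Beyond local Rademacher complexities," *Theoret. Comput. Sci.*, 2018.

[11] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," in *Proc. COLT*, 2020.

[12] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," arXiv preprint, 2022.

[13] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inform. Comput.*, 1994.

[14] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[15] D. Haussler, M. Kearns, and R. E. Schapire, "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Mach. Learn.*, 1994.

[16] S. Hanneke and L. Yang, "Minimax analysis of active learning," *J. Mach. Learn. Res.*, 2015.

[17] D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan, "Logistic regression: The importance of being improper," in *Proc. COLT*, 2018.

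[18] J. Mourtada and S. Gaïffas, "An improper estimator with optimal excess risk in misspecified density estimation and logistic regression," *J. Mach. Learn. Res.*, 2022.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[20] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, 1995.
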